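# Convergence rate of the noisy MMSE construction of optimal CDMA signature sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Anigstein and Anantharam ([1]) proved that the MMSE iteration for adapting CDMA signature sequences approaches the minimum total square correlation (TSC) almost surely if a random perturbation is added after each sweep. Their schedule of perturbation bounds comes from a compactness argument. It depends on the channel and gives no estimate of the convergence time.

We bound this time. Scale the total received power, noise included, to one, and let $1/\kappa$ be the smallest of the user powers and noise eigenvalues. Use the perturbation bound $t^{-2}$ at sweep $t$. For every channel and every initial configuration, the expected excess TSC after $t\ge2$ sweeps is then at most $\kappa^Ct^{-2/5}\log^{8/5}t$, with $C$ an absolute constant. If the distinct noise eigenvalues are at least $\omega$ apart ($\omega=1$ for white noise), it is also at most $\kappa^C\omega^{-8}t^{-2}\log^8t$. Almost surely the signatures converge to a single optimal configuration and the excess is $O(t^{-2})$. A white noise example shows that the exponent $2$ cannot be improved for this schedule.

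The proof rests on two estimates. The first is a quantitative form of the absence of suboptimal local minima of TSC. The second bounds the time that the iteration spends near a saddle.

## 1 Introduction and previous work

In a symbol-synchronous CDMA uplink, the sum capacity depends on the signature sequences given to the users. Viswanath and Anantharam ([18]) found the optimal assignments for arbitrary received powers and colored noise. The same assignments minimize TSC. Ulukus and Yates ([17]) proposed a distributed way to look for them, in which the users take turns replacing their signatures by their normalized MMSE filters. This never increases TSC, but it has suboptimal fixed points. Rose ([15]) obtained optimality for a related algorithm by adding coordinated escape moves.

The closest work to ours is [1]. It shows that every local minimum of TSC is global. It deduces (Theorems 8 and 9 there) that for each channel some vanishing schedule of random perturbations drives TSC to its minimum almost surely. No particular schedule is identified, and no rate is obtained.

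The same function has since been studied as the frame potential. Its local minima were treated in [2] and, for completions with prescribed norms, in [14]. For equal powers and white noise, [13] shows that second-order critical points are optimal and that gradient flow reaches an optimum from almost every start. A linear rate for gradient descent is proved in [4], when the number of vectors and the dimension are coprime and the start is nearly optimal. Scaling algorithms ([3]) have polynomial guarantees for related problems, but they move all vectors by a common linear map, which the MMSE iteration does not do.

There is also a general theory of saddle avoidance. Randomly started descent methods avoid strict saddles asymptotically ([10]), although this can take exponential time ([6]). Perturbed gradient descent finds approximate second-order stationary points in polynomial time, in Euclidean space ([9]) and on manifolds ([5, 16]). So do perturbed gradient and proximal methods with two alternating blocks ([12]). These theorems do not cover the MMSE sweep, and approximate stationarity does not by itself bound the excess TSC.

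We analyze exactly the algorithm of [1]. With $\kappa$ and $\omega$ as in the abstract, Theorem 2 shows that from every initial configuration
$$
n\ \ge\ \frac{\kappa^C\log^4\big(1/(\varepsilon\beta\theta_{\min})\big)}{\sqrt\varepsilon\,\max(\omega,\sqrt\varepsilon)^4}
$$
sweeps bring the excess TSC down to $\varepsilon$ with probability at least $1-\beta$. The perturbation bounds may be any numbers between $\theta_{\min}>0$ and $\sqrt{\varepsilon/n}$. Up to logarithms, the time is of order $\varepsilon^{-1/2}$ for a fixed channel, and it is at most $\kappa^C\varepsilon^{-5/2}$ whatever the spacing of the noise eigenvalues. To our knowledge this is the first finite-time guarantee of global optimality for the iteration. The exponent $1/2$ is optimal over the stated range of perturbations. The exponent $5/2$ cannot be lowered below $1$, and we do not determine its best value.

Several ideas are borrowed. The descent directions of Section 6 are robust versions of those in [1, 15], and splitting the users at a spectral gap appears in [4]. Gradient inequalities with exponent $3/4$ are familiar for norm squares of moment maps (see [8, 11]). The plan of showing that a trajectory either descends or starts in a set of small volume follows [9]. Using nonnegativity to control third derivatives goes back to Fefferman and Phong ([7]). We also use the energy identity behind the Ostrowski–Reich theorem on Gauss–Seidel iterations.

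## 2 Outline

Section 3 fixes the model and our conventions on constants. Section 4 collects what we need about optimal spectra. Section 5 defines the iteration and describes it in local coordinates. In Section 6 we show that a suboptimal configuration has a large gradient or a direction of large negative curvature. Section 7 turns negative curvature into expansion of volume. The convergence theorems are proved in Section 8, and the lower bounds in Section 9.

## 3 Model

There are $K\ge1$ users and the processing gain is $N\ge2$. A configuration is a real $N\times K$ matrix $S=[s_1\ \dots\ s_K]$ with unit columns. The received powers form $D=\operatorname{diag}(p_1,\dots,p_K)\succ0$, and $p_{[i]}$ denotes the $i$-th largest of them. The noise covariance $W\succ0$ has eigenvalues $w_1\le\dots\le w_N$. The received covariance is
$$M=M(S)=SDS^\top+W.$$

The iteration is unchanged when $D$ and $W$ are multiplied by a common factor, so we assume $\operatorname{tr}D+\operatorname{tr}W=1$. Put
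$$\kappa=1/\min(p_{[K]},w_1),\qquad d=K(N-1).$$
Note that $\kappa\ge K+N\ge3$. Let $\omega$ be the least distance between distinct eigenvalues of $W$, with $\omega=1$ if $W$ is a multiple of the identity.

The Euclidean and Frobenius norms are written $|\cdot|$. The letter $C$ denotes absolute constants, which may change between occurrences. We write $a\lesssim b$ if $a\le\kappa^Cb$, and $\mathcal O(b)$ for a quantity of norm $\lesssim b$. This notation absorbs numerical constants and fixed powers of $K$ and $N$. A number $c$ is called *small* if $c=\kappa^{-B}$ for a sufficiently large absolute constant $B$. Implied constants do not depend on $B$.

## 4 Sum capacity and TSC

The two performance measures are
$$\operatorname{TSC}(S)=\operatorname{tr}M^2,\qquad C_{sum}(S)=\tfrac12\log\det M-\tfrac12\log\det W.$$
Let $\tau$ be the minimum of TSC and $\Omega$ the set where it is attained. The *excess* is $\Delta(S)=\operatorname{TSC}(S)-\tau\in[0,1)$.

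Let $\lambda=(\lambda_1\ge\dots\ge\lambda_N)$ be the spectrum of $M(S)$. We use two known facts.

- ([18]; [1, Theorem 5 and Corollary 1].) Some configuration has a spectrum $\lambda^*$ that is majorized by all the others. That is, for every $S$ and $m$ we have $E_m:=\sum_{i\le m}(\lambda_i-\lambda_i^*)\ge0$, and $E_N=0$.
- ([1, Theorem 2].) If $S\in\Omega$, then $SDS^\top$ commutes with $W$.

We have $\Delta=|\lambda-\lambda^*|^2+2\lambda^*\cdot(\lambda-\lambda^*)=2\lambda\cdot(\lambda-\lambda^*)-|\lambda-\lambda^*|^2$. Summation by parts gives
$$|\lambda-\lambda^*|^2\le\Delta\le2\sum_{m<N}(\lambda_m-\lambda_{m+1})E_m.\tag{1}$$
The function $\kappa^2x^2/2+\log x$ is convex for $x\ge1/\kappa$, so majorization also gives
$$\max C_{sum}-C_{sum}(S)\le\kappa^2\Delta(S)/4.$$
All our upper bounds on $\Delta$ therefore apply to sum capacity as well.

The following bound is implicit in the proof of [1, Theorem 3].

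**Lemma 1.** *If $0\le j\le m\le N$ and $j\le K$, then*
$$\sum_{i\le m}\lambda_i^*\ge\sum_{i\le j}(p_{[i]}+w_i)+\sum_{i=j+1}^mw_{N-m+i}.$$

*Proof.* Take $S\in\Omega$, which has spectrum $\lambda^*$ by (1), and a common orthonormal eigenbasis of $SDS^\top$ and $W$. Choose $m$ basis vectors that include those for the $j$ largest eigenvalues of $SDS^\top$ and those for the $m-j$ largest eigenvalues of $W$. The matrix $D^{1/2}S^\top SD^{1/2}$ has diagonal $(p_k)$, so by Schur's theorem the former eigenvalues sum to at least $\sum_{i\le j}p_{[i]}$. Hence the trace of $M$ on the chosen vectors is at least the right side. It is at most the left side. □

## 5 MMSE iteration

Let $A_k=M-p_ks_ks_k^\top$. It does not depend on $s_k$, and $\kappa^{-1}I\preceq A_k\preceq I$. The update of user $k$ replaces $s_k$ by $A_k^{-1}s_k/|A_k^{-1}s_k|$. A *sweep* $\Phi$ updates users $1,\dots,K$ in turn.

In the *noisy MMSE iteration* of [1], $S^{(t)}$ is obtained from $\Phi(S^{(t-1)})$ by replacing each column $s$ with
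$$s\cos\alpha+r\sin\alpha.\tag{2}$$
Here $\alpha$ is uniform on $(0,\theta_t)$ and $r$ is a uniform unit vector orthogonal to $s$. These choices are made independently for each user and each sweep.

Around a configuration $S$ we use coordinates $x=[x_1\ \dots\ x_K]$ with $x_k\perp s_k$. They range over a space $\mathcal T$ of dimension $d$. Let $S(x)$ have columns $(s_k+x_k)/|s_k+x_k|$, and put
$$\varphi(x)=\Delta(S(x))\ge0,\qquad g=|\nabla\varphi(0)|,\qquad H=\nabla^2\varphi(0),\qquad\eta=\max(0,-\lambda_{\min}(H)).$$
On $|x|\le1$ the derivatives of $\varphi$ up to order four are $\mathcal O(1)$.

Write $\mu_k=s_k^\top Ms_k$, $\Lambda=\operatorname{diag}(\mu_k)$, $F=SD^{1/2}$ and $V=xD^{1/2}$. Expanding to second order,
$$\nabla_k\varphi(0)=4p_k(M-\mu_kI)s_k,\qquad
\tfrac14x^\top Hx=\tfrac12|FV^\top+VF^\top|^2+\operatorname{tr}V^\top MV-\operatorname{tr}V\Lambda V^\top.\tag{3}$$

**Lemma 2.** *There is $c_1\in(0,1]$ with $c_1\gtrsim1$ such that, if each column of $S^+$ is within angle $\theta$ of the corresponding column of $\Phi(S)$, then*
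$$\Delta(S^+)\le\Delta(S)-c_1\big(|\Phi(S)-S|^2+g(S)^2\big)+\theta^2/c_1.$$

*Proof.* Consider the update $s\mapsto s'$ of user $k$, and let $A$ be the current value of $A_k$. Then $As'=\rho s$ with $\rho>0$, so $s'^\top As'\le\rho=s^\top As'$. The decrease in TSC is therefore
$$2p_k(s^\top As-s'^\top As')\ge2p_k(s-s')^\top A(s-s')\ge2\kappa^{-2}|s-s'|^2.$$
Also $|A_k(S)s_k-\rho s_k|\lesssim|\Phi(S)-S|$. By (3), both $g(S)$ and $g(\Phi(S))$ are $\lesssim|\Phi(S)-S|$. By Taylor's formula the perturbation raises TSC by $\lesssim|\Phi(S)-S|\theta+\theta^2$. The arithmetic-geometric mean inequality completes the proof. □

We next describe a sweep implicitly. This avoids multiplying the Lipschitz constants of $K$ successive updates.

**Lemma 3.** *Suppose $g\le\kappa^{-2}$. On $|x|,|x'|\le1/(4\kappa)$ there is a smooth matrix function $\mathcal R(x,x')$, of size $\mathcal O(1)$ together with its first derivatives, such that $\Phi(S(x))=S(x')$ implies*
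$$\mathcal R(x,x')(x'-x)=-\nabla\varphi(x).\tag{4}$$
*Moreover, $R=\mathcal R(0,0)$ satisfies $R+R^\top-H\succeq4\kappa^{-2}I$.*

*Proof.* Just before user $k$ is updated, the coordinates are $x^k=[x_1'\dots x_{k-1}'\ x_k\dots x_K]$. Put $s=s_k$, $y=s+x_k$, $A=A_k(S(x^k))$, $a=y^\top Ay/|y|^2$ and $r=Ay-ay$. Let $\Pi$ project onto $s^\perp$. Then $\nabla_k\varphi(x^k)=4p_k\Pi r/|y|^2$. Since $r\perp y$, we have $r=(I-sy^\top)\Pi r$.

The update is $s+x_k'=A^{-1}y/(s^\top A^{-1}y)$, where the denominator is at least $3/4$. Substituting $aA^{-1}y=y-A^{-1}r$ gives
$$x_k'-x_k=-G_k\nabla_k\varphi(x^k),\qquad G_k=\frac{|y|^2(I-ys^\top)A^{-1}(I-sy^\top)}{4p_k\,a\,s^\top A^{-1}y}\quad\text{on }s^\perp.$$
The operator $G_k$ is symmetric, with eigenvalues $\gtrsim1$ and derivatives $\mathcal O(1)$. Let $\mathcal R$ be block lower triangular with diagonal blocks $G_k^{-1}$. For $j<k$, let its $(k,j)$ block be the average of $\nabla_k\nabla_j\varphi$ over the segment from $x$ to $x^k$. Then (4) holds.

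At $x=x'=0$, the matrix $R+R^\top-H$ is block diagonal with blocks $2G_k^{-1}-H_{kk}$. Let $A_\perp$ be the compression of $A$ to $s^\perp$. Then $H_{kk}=4p_k(A_\perp-aI)$, and the Schur complement formula gives
$$G_k^{-1}=4p_k(a\,s^\top A^{-1}s)(A_\perp-rr^\top/a).$$
Now $a\,s^\top A^{-1}s\ge1$ and $|r|\le\kappa g/4\le a/4$. Hence
$$2G_k^{-1}-H_{kk}\succeq4p_k(A_\perp+aI-2rr^\top/a)\succeq4\kappa^{-2}I.\qquad\square$$

## 6 Nearly stationary configurations

In this section we show that a configuration whose gradient is small compared with its excess must have substantial negative curvature. Fix $S$ with $\Delta>0$, put $\bar\omega=\max(\omega,\sqrt\Delta)\le1$, and assume that
$$g\le c\,\bar\omega\,\Delta^{3/4}\quad\text{with $c$ small.}\tag{5}$$

By (1), there is $m<N$ such that $\gamma=\lambda_m-\lambda_{m+1}$ and $E=E_m$ satisfy
$$\gamma E\gtrsim\Delta,\qquad0<E\le\sqrt{N\Delta},\qquad\gamma\gtrsim\sqrt\Delta.\tag{6}$$
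Put $\zeta=g/\gamma$, so that $\zeta\lesssim c\,\bar\omega\Delta^{1/4}$.

Split $\mathbb R^N$ into the span of the top $m$ eigenvectors of $M$ and its orthogonal complement. Split the users into $J=\{k:\mu_k\ge\lambda_{m+1}+\gamma/2\}$ and its complement. Either set of users may be empty. In block form,
$$M=\operatorname{diag}(M_1,M_2),\qquad\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2),\qquad F=\begin{bmatrix}F_1&F_{12}\\F_{21}&F_2\end{bmatrix}.$$
By (3), $MF-F\Lambda=\mathcal O(g)$. Each $\mu_k$ is at distance at least $\gamma/2$ from the spectrum of the opposite block of $M$. Thus
$$F_{12},F_{21}=\mathcal O(\zeta),\qquad M_iF_i-F_i\Lambda_i=\mathcal O(g).\tag{7}$$

Define $W_i=M_i-F_iF_i^\top$. Let $\tilde w_1\le\dots\le\tilde w_N$ be the eigenvalues of $\operatorname{diag}(W_1,W_2)$, and let $\chi=\max_i|\tilde w_i-w_i|$.

**Lemma 4.** *We have $|F_{21}|^2\le E/4$ and $\chi\le E/(4N)$. If $\omega>\sqrt\Delta$, then also $\chi\le\omega/4$.*

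*Proof.* The first claim follows from $\gamma\zeta^2\lesssim c^2\Delta\lesssim c^2\gamma E$.

The diagonal blocks of $W$ are $W_1-F_{12}F_{12}^\top$ and $W_2-F_{21}F_{21}^\top$. In particular $W_i\succ0$. The off-diagonal blocks of $W$ are those of $-FF^\top$, and so are $\mathcal O(\zeta)$. Weyl's inequality gives $\chi\lesssim\zeta$. If $\omega\le\sqrt\Delta$, then $\gamma\chi\lesssim g\le c\Delta\lesssim c\gamma E$, as required.

Suppose $\omega>\sqrt\Delta$. Then $\chi\lesssim c\omega$, so $\chi\le\omega/4$ and $w_i$ is the point of the spectrum of $W$ nearest to $\tilde w_i$. Take a unit eigenvector $q$ for $\tilde w_i$ that lies in one block, and put $a=q^\top Wq$. Then $a=\tilde w_i+\mathcal O(\zeta^2)$ and $|Wq-aq|\lesssim\zeta$.

If $a$ lies between consecutive distinct eigenvalues $w<w'$ of $W$, then $(W-wI)(W-w'I)\succeq0$ gives Temple's inequality $(a-w)(w'-a)\le|Wq-aq|^2$. So $a$ is within $\mathcal O(\zeta^2/\omega)$ of the spectrum, which is also true when $W$ is scalar. Hence $\chi\lesssim\zeta^2/\omega$, and $\gamma\chi\lesssim c^2\omega\Delta\lesssim c^2\gamma E$. □

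**Lemma 5.** *For every $V=\begin{bmatrix}0&V_{12}\\V_{21}&0\end{bmatrix}$, the quantity*
$$Q(V)=|F_1V_{21}^\top+V_{12}F_2^\top|^2+\operatorname{tr}V^\top MV-\operatorname{tr}V\Lambda V^\top$$
*satisfies $-Q(V)\lesssim(\eta+\zeta^2)|V|^2$.*

*Proof.* Project each column of $V$ orthogonally to the corresponding column of $F$. The result is $V'=V-F\Theta$, where $\Theta$ is diagonal and is $\mathcal O(\zeta|V|)$ by (7). We evaluate the Hessian form (3) at $V'$.

The diagonal blocks of $FV'^\top+V'F^\top$ are $\mathcal O(\zeta|V|)$. Its upper right block is $F_1V_{21}^\top+V_{12}F_2^\top+\mathcal O(\zeta^2|V|)$. Since $s_k^\top(M-\mu_kI)s_k=0$, replacing $V$ by $V'$ changes the difference of the two traces by $\mathcal O(\zeta g|V|^2)$, and $g\le\zeta$. So the right side of (3) at $V'$ equals $Q(V)+\mathcal O(\zeta^2|V|^2)$. It is at least $-\kappa\eta|V|^2/4$. □

**Theorem 1.** *There is an absolute constant $C$ such that every configuration satisfies*
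$$g\ge\kappa^{-C}\max(\omega,\sqrt\Delta)\,\Delta^{3/4}\qquad\text{or}\qquad\eta\ge\kappa^{-C}\max(\omega,\sqrt\Delta)\,\Delta^{1/2}.$$
*There is also $\Delta_0>0$, depending on $D$ and $W$, such that the first inequality holds whenever $\Delta\le\Delta_0$.*

*Proof.* Assume $\Delta>0$ and (5). We must show that $\eta\gtrsim\bar\omega\sqrt\Delta$ and that $\Delta$ is bounded away from zero.

We begin with the second claim. We have
$$E=|F_1|^2+\operatorname{tr}W_1-\sum_{i\le m}\lambda_i^*,\qquad|F_1|^2=\sum_{k\in J}p_k-|F_{21}|^2.\tag{8}$$
By Lemma 4, for some index set $\mathcal I$ the number $\sum_{k\in J}p_k+\sum_{i\in\mathcal I}w_i-\sum_{i\le m}\lambda_i^*$ lies in $[E/2,3E/2]$. It is thus positive and at most $2\sqrt{N\Delta}$. For given $D$ and $W$ there are only finitely many such numbers, which proves the claim.

For the curvature we distinguish two cases.

*Case 1: some unit vector $r\in\mathbb R^J$ has $|F_1r|^2\le\gamma/4$.* Take $V_{12}=0$ and $V_{21}=qr^\top$ with $|q|=1$. Then
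$$Q(V)\le\gamma/4+\lambda_{m+1}-(\lambda_{m+1}+\gamma/2)=-\gamma/4.$$
Since $\zeta^2\lesssim c^2\sqrt\Delta$, Lemma 5 and (6) give $\eta\gtrsim\sqrt\Delta\ge\bar\omega\sqrt\Delta$.

*Case 2: there is no such vector.* Then $j=|J|\le m$ and $F_1^\top F_1\succeq(\gamma/4)I$. Let $a_1\le\dots\le a_m$ be the eigenvalues of $W_1$, and let $b$ be the least eigenvalue of $W_2$. Put $u=\max(a_j-b,0)$, with $u=0$ if $j=0$.

For $i\le j$ we have $\tilde w_i\ge\min(a_i,b)\ge a_i-u$. For $i>j$ we have $a_i\le\tilde w_{N-m+i}$. Inserting these in (8) and using Lemma 1 gives $E\le N(u+\chi)$. By Lemma 4, $u\ge3E/(4N)>2\chi$. In particular $j\ge1$.

If $\omega\le\sqrt\Delta$, then $u\gamma\gtrsim\Delta=\bar\omega\sqrt\Delta$. If $\omega>\sqrt\Delta$, then $a_j$ and $b$ are within $\chi$ of two eigenvalues of $W$. These are distinct because $u>2\chi$, so $u\ge\omega-2\chi\ge\omega/2$. In both situations
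$$u\gamma\gtrsim\bar\omega\sqrt\Delta.\tag{9}$$

Write $X_i=F_iF_i^\top$. The eigenvectors of $W_1$ for $a_j,\dots,a_m$ span a space of dimension $m-j+1$, which meets the range of $F_1$ nontrivially. So the trace of $X_1$ on this space is at least $\gamma/4$. One of these unit eigenvectors $q_1$, with eigenvalue $a\ge a_j$, therefore has
$$\pi_1:=q_1^\top X_1q_1\ge\gamma/(4N).$$
Let $q_2$ be a unit eigenvector of $W_2$ for $b$, and put $\pi_2=q_2^\top X_2q_2$ and $u'=a-b\ge u$. Since $\lambda_m\le\pi_1+a\le1$ and $\pi_2+b\le\lambda_{m+1}$, we have $\pi_2+\gamma\le\pi_1+u'\le1$. Set
$$\alpha=\frac{\pi_1}{\pi_1+u'},\qquad V_{21}=q_2q_1^\top F_1,\qquad V_{12}=-\alpha\,q_1q_2^\top F_2.$$
Then $|V|^2=\pi_1+\alpha^2\pi_2\le2\pi_1$. Using (7) in the last line below,
$$\begin{aligned}
|F_1V_{21}^\top+V_{12}F_2^\top|^2&=|X_1q_1|^2+\alpha^2|X_2q_2|^2-2\alpha\pi_1\pi_2,\\
\operatorname{tr}V^\top MV&=\pi_1(\pi_2+b)+\alpha^2\pi_2(\pi_1+a),\\
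\operatorname{tr}V\Lambda V^\top&=|X_1q_1|^2+a\pi_1+\alpha^2\big(|X_2q_2|^2+b\pi_2\big)+\mathcal O(g\sqrt{\pi_1}).
\end{aligned}$$
Up to the error $\mathcal O(g\sqrt{\pi_1})$, the value of $Q(V)$ is thus
$$(1-\alpha)^2\pi_1\pi_2-u'(\pi_1-\alpha^2\pi_2)=-\frac{u'\pi_1(\pi_1+u'-\pi_2)}{\pi_1+u'}\le-u\gamma\pi_1.$$
Lemma 5 now gives $u\gamma\lesssim\eta+\zeta^2+g/\sqrt\gamma$. The last two terms are $\lesssim c\,\bar\omega\sqrt\Delta$, so (9) finishes the proof. □

At a local minimum $g=\eta=0$, so Theorem 1 contains [1, Theorem 7].

## 7 Expansion near a saddle

Throughout this section $S$ satisfies $\eta>0$, and hence $\Delta>0$, as well as $g\le\min(\kappa^{-2},\Delta^{3/4})$.

Applying $\varphi(tu)+\varphi(-tu)\ge0$ to a unit eigenvector $u$ of $H$, with $t=\Delta^{1/4}$, shows that $\eta\lesssim\sqrt\Delta$. Put
$$\sigma=2\max(\eta,\sqrt\Delta)\lesssim\sqrt\Delta,\qquad\|u\|^2=u^\top(H+\sigma I)u,$$
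and let $\|\cdot\|'$ be the dual norm. Then
$$\sqrt\sigma\,|u|\lesssim\|u\|\lesssim|u|,\qquad|e|\lesssim\|e\|'\lesssim|e|/\sqrt\sigma.$$
Because $\varphi$ is nonnegative, its Hessian varies slowly in these norms.

**Lemma 6.** *If $|x|\le1$ and $\|x\|\le\xi\sigma$ with $\xi\le1$, then $\|(\nabla^2\varphi(x)-H)u\|'\lesssim\xi\|u\|$ for all $u$.*

*Proof.* Let $\Gamma$ be the third derivative of $\varphi$ at $0$. For $|u|=1$ take $t=\min(1,\|u\|)$, so that $t\ge\Delta^{1/4}$ and $\|u\|\lesssim t$. From $\varphi(\pm tu)\ge0$ we get
$$t^3|\Gamma(u,u,u)|\lesssim\Delta+gt+t^2\|u\|^2+t^4\lesssim t^4.$$
Hence $|\Gamma(u,u,u)|\lesssim|u|^2\|u\|$ for all $u$. By polarization, $|\Gamma(x,u,v)|\lesssim\|x\|+\|u\|+\|v\|$ for Euclidean unit vectors. Homogeneity then gives $|\Gamma(x,u,v)|\lesssim\|x\|\|u\|\|v\|/\sigma$ in general. The remainder in the expansion of $v^\top\nabla^2\varphi(x)u$ is $\lesssim|x|^2|u||v|\lesssim\xi^2\|u\|\|v\|$. □

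Write $\dot u_t=u_{t+1}-u_t$. With $R$ as in Lemma 3, call a sequence $u=(u_0,\dots,u_T)$ in $\mathcal T$ *$\xi$-admissible* if
$$\|R\dot u_t+Hu_t\|'\le\xi\big(\|u_t\|+|\dot u_t|\big)\qquad(0\le t<T).$$
Differences of trajectories that remain near $S$ will turn out to be admissible. The next lemma shows that such sequences expand volume on a suitable subspace. It needs no assumption on the spacing of the eigenvalues of $H$.

**Lemma 7.** *There is an absolute constant $C$ such that the following holds for every integer $T\ge1/\eta$ and every $\xi\le\kappa^{-C}/(\sigma T)$. There are a nonzero subspace $\mathcal L\subset\mathcal T$ and a linear map $Y$ from sequences to $\mathcal L$, with $|Y(u)|\lesssim T^2\max_t|u_t|$, such that:*

1. *If $u$ is $\xi$-admissible and $0\ne u_0\in\mathcal L$, then $Y(u)\ne0$.*
2. *If a linear map assigns to each $u_0\in\mathcal L$ a $\xi$-admissible sequence $u$ starting at $u_0$, then*
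$$|\det(u_0\mapsto Y(u))|\ge(\kappa T)^{-Cd}\exp(\kappa^{-C}\eta T).$$

*Proof.* Note that $\sigma T\ge2$, so both $\xi$ and $\xi\sigma T$ are small.

*Step 1: filtering.* Put $R_\sigma=R+\sigma I$ and $H_\sigma=H+\sigma I\succ0$. By Lemma 3, $G=R_\sigma+R_\sigma^\top-H_\sigma\succeq4\kappa^{-2}I$, and in particular $R_\sigma^{-1}=\mathcal O(1)$. The matrix $U=I-R_\sigma^{-1}H_\sigma$ is a strict contraction for $\|\cdot\|$, because
$$\|y\|^2-\|Uy\|^2=(Uy-y)^\top G(Uy-y).$$
Given a sequence $u$, define
$$v_0=u_0,\qquad v_{t+1}=Uv_t+\sigma R_\sigma^{-1}u_{t+1},\qquad z=u-v,\qquad e_t=R\dot u_t+Hu_t.$$
Then $|v_T|\lesssim T^2\max_t|u_t|$, and
$$R\dot v_t=-Hv_t+\sigma z_{t+1},\qquad R_\sigma\dot z_t+H_\sigma z_t=e_t,\qquad z_0=0.\tag{10}$$

We claim that, for each $t\le T$,
$$\sum_{s<t}\big(\|z_s\|^2+\|z_{s+1}\|^2+|\dot z_s|^2\big)\lesssim\sum_{s<t}\|e_s\|'^2.\tag{11}$$
Let $y$ be a complex vector, $\psi$ a real number, $y_1=(e^{i\psi}-1)y$ and $f=R_\sigma y_1+H_\sigma y$. Since $2\operatorname{Re}(e^{i\psi}-1)=-|e^{i\psi}-1|^2$, we have $2\operatorname{Re}(y_1^*f)=y_1^*Gy_1$. Hence $|e^{i\psi}-1|\,|y|^2\lesssim\|f\|'\|y\|$. It follows that
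$$\|y\|^2=y^*f-y^*R_\sigma y_1\lesssim\|f\|'\|y\|,$$
so $\|y\|\lesssim\|f\|'$.

Now replace $e_s$ by $0$ for $s\ge t$, which does not affect $z_0,\dots,z_t$. The resulting solution of the second equation in (10) decays geometrically, and its Fourier transform is related to that of $e$ as $y$ is to $f$. Parseval's identity gives $\sum_s\|z_s\|^2\lesssim\sum_{s<t}\|e_s\|'^2$. Together with $|\dot z_s|\lesssim\|z_s\|+\|e_s\|'$, this proves (11).

If $u$ is admissible, substitute $u=v+z$ in the bound on $e_s$ and absorb the terms in $z$ on the left of (11). Since $\sigma\|v\|^2\le|Hv|^2+2\sigma^2|v|^2$, we obtain
$$\sigma^2\sum_{s<t}|z_{s+1}|^2\lesssim\xi^2\sum_{s<t}\big(|\dot v_s|^2+|Hv_s|^2+\sigma^2|v_s|^2\big).\tag{12}$$

*Step 2: an increasing quadratic form.* By (10),
$$v_t^\top Hv_t-v_{t+1}^\top Hv_{t+1}=\dot v_t^\top(R+R^\top-H)\dot v_t-2\sigma\,\dot v_t\cdot z_{t+1},$$
and $|Hv_t|\lesssim|\dot v_t|+\sigma|z_{t+1}|$. So there is $c_2\gtrsim1$, independent of $\xi$, with $c_2\le\min(1,1/\eta)$ and
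$$v_t^\top Hv_t-v_{t+1}^\top Hv_{t+1}\ge2c_2\big(|\dot v_t|^2+|Hv_t|^2\big)-\sigma^2|z_{t+1}|^2/c_2.\tag{13}$$

Put
$$\nu=\frac{c_2}{2(d+1)(T+1)}\le\eta,\qquad h=\frac{\nu}{(d+1)(T+1)}=\frac{2\nu^2}{c_2}.$$
As $H$ has $d$ eigenvalues, some open interval $(\nu_*,\nu_*+\nu/(d+1))\subset(0,\nu)$ contains none of them. Let $\mathcal L$ be spanned by the eigenvectors with eigenvalue at most $\nu_*$. Let $P$ be the orthogonal projection onto $\mathcal L$, and define $Y(u)=Pv_T$.

The numbers $\nu_t=\nu_*+(t+1)h$, $0\le t\le T$, lie in the closure of that interval. They satisfy
$$\nu_{t+1}|v_{t+1}|^2\ge\nu_{t+1}|v_t|^2-2\nu|v_t||\dot v_t|\ge(\nu_t+\nu^2)|v_t|^2-c_2|\dot v_t|^2.\tag{14}$$
Define
$$\begin{aligned}
Z_t&=\sum_{s<t}\Big[c_2\big(|\dot v_s|^2+|Hv_s|^2\big)+\nu^2|v_s|^2-\sigma^2|z_{s+1}|^2/c_2\Big],\\
q_t&=\nu_t|v_t|^2-v_t^\top Hv_t-Z_t.
\end{aligned}$$
For admissible $u$ we have $Z_t\ge0$ by (12), because $\nu\gtrsim1/T$ while $\xi$ and $\xi\sigma T$ are small. Also $\nu_tI-H\preceq0$ on $\mathcal L^\perp$. With (13) and (14) this gives
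$$q_{t+1}\ge q_t+c_2|Hv_t|^2,\qquad q_t\le2\eta|Pv_t|^2.\tag{15}$$
If $u_0\in\mathcal L$, then $q_0\ge h|u_0|^2$. If moreover $u_0\ne0$, then $Pv_t\ne0$ for every $t$. This proves the first assertion.

*Step 3: determinants.* In the setting of the second assertion, the $q_t$ are increasing, positive definite quadratic forms in $u_0\in\mathcal L$. Each map $u_0\mapsto Pv_t$ is an automorphism of $\mathcal L$. For a given $t$, choose $u_0$ so that $Pv_t$ is a unit eigenvector of $H$ with eigenvalue $-\eta$. For this vector, (15) gives $q_t\le2\eta$ and $q_{t+1}\ge q_t+c_2\eta^2\ge(1+c_2\eta/2)q_t$. Since $q_{t+1}\ge q_t$ on all of $\mathcal L$, it follows that $\det q_{t+1}\ge(1+c_2\eta/2)\det q_t$. With $k=\dim\mathcal L$,
$$(2\eta)^k\det(u_0\mapsto Y(u))^2\ge\det q_T\ge h^k(1+c_2\eta/2)^T.$$
Finally $h\gtrsim T^{-2}$, $\eta\lesssim1$ and $k\le d$. □

## 8 Noisy MMSE iteration

The idea of the convergence proof is as follows. For a fixed channel, Theorem 1 provides a gradient of order $\Delta^{3/4}$ or a negative curvature of order $\sqrt\Delta$. In the first case one sweep gains about $\Delta^{3/2}$. In the second case we will see that about $\Delta^{-1/2}$ sweeps gain about $\Delta$, up to logarithms. The average gain per sweep is thus the same in both cases. We start with the second.

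**Lemma 8.** *There is an absolute constant $B_0$ with the following property. Let $S^{(0)}=S$ have $\eta>0$, let $T\ge1/\eta$ be an integer, and put $\delta=\kappa^{-B_0}/(T^3\sqrt\Delta)$. Suppose that*
$$g\le\sqrt{\delta/T},\qquad0<\theta_{\min}\le\theta_t\le\sqrt{\delta/T}\quad(1\le t\le T+1).$$
*Then for every $\beta'\in(0,1)$,*
$$\Pr\big(\Delta(S^{(T+1)})>\Delta-\delta\big)\le\beta'+\Big(\frac{\kappa T}{\beta'\theta_{\min}}\Big)^{B_0d}\exp(-\kappa^{-B_0}\eta T).$$

*Proof.* Let $c=\kappa^{-B_0/2}$, which is small. We have $g^2\le c^2\eta^4/\sqrt\Delta\lesssim c^2\Delta^{3/2}$, so Section 7 applies. Put $\xi=\sqrt c/(\sigma T)\le\sqrt c$. Then
$$\delta\le\sigma T\delta\lesssim c(\xi\sigma)^2,\qquad T\delta\lesssim c^2.\tag{16}$$

*Step 1: a trajectory that does not descend stays near $S$.* Suppose $\Delta(S^{(T+1)})>\Delta-\delta$. Summing Lemma 2 gives
$$\sum_{t\le T}|\Phi(S^{(t)})-S^{(t)}|^2\lesssim\delta,\qquad\Delta(S^{(t)})-\Delta\lesssim\delta\quad(t\le T+1).$$
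By the Cauchy–Schwarz inequality, all these configurations are within $\mathcal O(\sqrt{T\delta})$ of $S$. We may therefore write $S^{(t)}=S(x_t)$ and $\Phi(S^{(t)})=S(x_t')$, where subscripts on $x$ now denote time. We have
$$|x_t|\lesssim\sqrt{T\delta},\qquad|x_t'-x_t|+|x_{t+1}-x_t|\lesssim\sqrt\delta.$$

We claim that
$$\|x_t\|<\xi\sigma\quad(t\le T+1),\qquad|x_t'-x_t|<\xi\sigma\quad(t\le T).\tag{17}$$
The second bound follows from (16). The first holds for $x_0=0$. If it holds for $x_t$, then $x=x_{t+1}$ has $\|x\|\le2\xi\sigma$. By Lemma 6,
$$\varphi(x)=\Delta+\nabla\varphi(0)\cdot x+\tfrac12x^\top Hx+\mathcal O(\xi\|x\|^2).$$
Hence
$$\tfrac14\|x\|^2\le\varphi(x)-\Delta+g|x|+\tfrac12\sigma|x|^2\lesssim\sigma T\delta\lesssim c(\xi\sigma)^2,$$
which closes the induction.

*Step 2: few starting points stay near $S$.* We realize the perturbations at times $2,\dots,T+1$ as follows. For user $k$, draw a uniform unit vector $r_0\perp s_k$. At the point $s$, use in (2) the direction
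$$r=r_0-\frac{s\cdot r_0}{1+s\cdot s_k}(s+s_k),$$
or $r=r_0$ if $s=-s_k$. The map $r_0\mapsto r$ is an isometry from $s_k^\perp$ to $s^\perp$, so the law of the process is unchanged.

Condition on all these vectors and angles. Near $0$, each perturbation is now a smooth map of the coordinates. It differs from the identity by a map with Lipschitz constant $\mathcal O(\theta_t)$, and $\theta_t\le\xi\sigma$.

Let $\mathcal X$ be the set of $x_1$ whose trajectory from time $1$ stays in the coordinate patch and satisfies (17) for $t\ge1$. This set is open, and the $x_t$ are smooth functions on it. Along these trajectories $|x_t|,|x_t'|\lesssim\xi\sqrt\sigma$, so Lemma 3 applies.

Take two such trajectories $x$ and $\tilde x$, and put $u_t=\tilde x_t-x_t$ and $u_t'=\tilde x_t'-x_t'$. Subtracting their equations (4) gives
$$R(u_t'-u_t)+Hu_t=(H-\bar H)u_t+(R-\mathcal R)(u_t'-u_t)+(\mathcal R-\tilde{\mathcal R})(\tilde x_t'-\tilde x_t).$$
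Here $\mathcal R=\mathcal R(x_t,x_t')$, $\tilde{\mathcal R}=\mathcal R(\tilde x_t,\tilde x_t')$, and $\bar H$ is the average of $\nabla^2\varphi$ on the segment from $x_t$ to $\tilde x_t$. By Lemma 6 and (17), the dual norms of the three terms on the right are respectively
$$\lesssim\xi\|u_t\|,\qquad\lesssim\xi|u_t'-u_t|,\qquad\lesssim\xi\sqrt\sigma\,(|u_t|+|u_t'|).$$
The perturbation gives $|u_{t+1}-u_t'|\lesssim\xi\sigma|u_t'|$, and hence $|u_{t+1}-u_t'|\lesssim\xi\sigma(|u_t|+|\dot u_t|)$. Altogether,
$$\|R\dot u_t+Hu_t\|'\lesssim\xi(\|u_t\|+|\dot u_t|).$$
So $(u_1,\dots,u_{T+1})$ is $\kappa^C\xi$-admissible. Passing to the limit, the same holds for directional derivatives of the trajectory with respect to $x_1$. Since $\xi\sigma T=\sqrt c$, Lemma 7 applies.

Consider $x_1\mapsto Y(x_1,\dots,x_{T+1})$ on the intersection of $\mathcal X$ with a translate of $\mathcal L$. By Lemma 7 this map is injective and its Jacobian is at least $(\kappa T)^{-Cd}\exp(\kappa^{-C}\eta T)$. Its image lies in a ball of radius $\mathcal O(T^2)$ in $\mathcal L$. As $\mathcal X$ lies in the unit ball, change of variables and Fubini's theorem give
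$$\operatorname{vol}(\mathcal X)\le(\kappa T)^{Cd}\exp(-\kappa^{-C}\eta T).\tag{18}$$

*Step 3: the first perturbation.* This perturbation is independent of the variables on which we conditioned. Outside an event of probability $\beta'$, all its $K$ angles exceed $\beta'\theta_{\min}/K$. At angle $\alpha$, the distribution (2) has density
$$\frac1{\theta_1\,|\mathbb S^{N-2}|\sin^{N-2}\alpha}$$
on the sphere, and the area $|\mathbb S^{N-2}|$ is at least $N^{-N}$. Off the exceptional event, $S^{(1)}$ therefore has density at most $(\kappa/(\beta'\theta_{\min}))^{Cd}$. The map $x\mapsto S(x)$ does not increase volume. Step 1 and (18) now give the result for $B_0$ large enough. □

We can now state the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, $\beta\in(0,1/3)$ and $\theta_{\min}>0$, and suppose that*
$$n\ge\frac{\kappa^C\log^4\big(1/(\varepsilon\beta\theta_{\min})\big)}{\sqrt\varepsilon\,\max(\omega,\sqrt\varepsilon)^4},\qquad\theta_{\min}\le\theta_t\le\sqrt{\varepsilon/n}\quad(1\le t\le n).$$
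*Then for every initial configuration the noisy MMSE iteration satisfies*
$$\Pr\big(\operatorname{TSC}(S^{(n)})>\tau+\varepsilon\big)\le\beta.$$

*Proof.* Put $\ell=\log(1/(\varepsilon\beta\theta_{\min}))\ge1$ and $\hat\omega=\max(\omega,\sqrt\varepsilon)$. For a large absolute constant $B$, define
$$\rho=\kappa^{-B_0}\Big(\frac{\hat\omega}{2\kappa^B\ell}\Big)^4,\qquad n_1=\Big\lceil\frac8{c_1\rho\sqrt\varepsilon}\Big\rceil,\qquad\beta'=\frac\beta{2n_1}.$$
Once $B$ is fixed, we take $C$ so large that $n\ge2n_1/c_1$ and $\varepsilon/n\le\frac12c_1^2\rho(\varepsilon/2)^{3/2}$.

By Lemma 2, over any part of the last $n_1$ sweeps the excess can rise by at most $n_1\varepsilon/(c_1n)\le\varepsilon/2$. It thus suffices to show that, from any configuration, the excess reaches $\varepsilon/2$ within these $n_1$ sweeps with probability at least $1-\beta$.

We divide the sweeps into stages. A stage begins at a configuration with $\Delta>\varepsilon/2$, for which we set
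$$T=\Big\lceil\frac{\kappa^B\ell}{\hat\omega\sqrt\Delta}\Big\rceil,\qquad\delta=\frac{\kappa^{-B_0}}{T^3\sqrt\Delta}.$$
Then $\rho\Delta^{3/2}\le\delta/T\le16\rho\Delta^{3/2}$. A stage of $L$ sweeps *succeeds* if it lowers the excess by at least $\frac12c_1\rho L\Delta^{3/2}$.

- If $g^2>\delta/T$, the stage is a single sweep. It succeeds by Lemma 2.
- If $g^2\le\delta/T$, the stage consists of $T+1$ sweeps. Here $g\le\kappa^{-2B}\hat\omega\Delta^{3/4}$ and $\hat\omega\le\sqrt2\max(\omega,\sqrt\Delta)$. For large $B$, Theorem 1 gives $\eta\gtrsim\hat\omega\sqrt\Delta$, so $\eta T\gtrsim\kappa^B\ell$ and Lemma 8 applies. A decrease by $\delta$ is a success. Since
$$B_0d\log\frac{\kappa T}{\beta'\theta_{\min}}+\log\frac1{\beta'}\lesssim B\ell,$$
the conditional probability of failure is at most $2\beta'$ when $B$ is large.

By convexity, a successful stage of $L$ sweeps raises $\Delta^{-1/2}$ by at least $c_1\rho L/4$. As long as there is no failure, every stage therefore begins within $4\sqrt{2/\varepsilon}/(c_1\rho)$ sweeps. Each stage has length at most $\sqrt{2/\varepsilon}/\rho$. So all stages fit within $n_1$ sweeps, and the last one ends with $\Delta\le\varepsilon/2$. The probability that some stage fails is at most $2\beta'n_1=\beta$. □

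A single schedule works for all channels and all accuracies.

**Theorem 3.** *Let $\theta_t=t^{-2}$. For every channel and every initial configuration:*

1. *For all $t\ge2$, with $C$ an absolute constant,*
$$\mathbb E\,\Delta(S^{(t)})\le\kappa^C\min\Big\{\frac{\log^8t}{\omega^8t^2},\ \Big(\frac{\log^4t}t\Big)^{2/5}\Big\}.$$
2. *Almost surely $S^{(t)}$ converges to some $S^{(\infty)}\in\Omega$, with $\Delta(S^{(t)})=O(t^{-2})$ and $|S^{(t)}-S^{(\infty)}|=O(t^{-1/2})$. The constants here may depend on the channel and the realization.*

*Proof.* Let $\varepsilon_t$ be the minimum above multiplied by a sufficiently large absolute power of $\kappa$. In particular $\varepsilon_t\ge16t^{-2}$. If $\varepsilon_t<1$, apply Theorem 2 to the last $n=\lceil t/2\rceil$ of the first $t$ sweeps, with $\varepsilon=\varepsilon_t$ and $\beta=\theta_{\min}=t^{-2}$. Its hypotheses hold because $\ell\le6\log t$ and the bounds in this window are at most $4t^{-2}\le\sqrt{\varepsilon_t/n}$. Hence
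$$\Pr\big(\Delta(S^{(t)})>\varepsilon_t\big)\le t^{-2},$$
which is also true if $\varepsilon_t\ge1$. Since $\Delta<1$, the first assertion follows.

By the Borel–Cantelli lemma, $\Delta_t=\Delta(S^{(t)})\to0$ almost surely. The last part of Theorem 1 and Lemma 2 then give $a>0$ such that, for large $t$,
$$\Delta_{t+1}\le\Delta_t-a\Delta_t^{3/2}+t^{-4}/c_1.$$
Considering separately $\Delta_t\ge t^{-2}$ and $\Delta_t<t^{-2}$, we find for large $t$ that
$$\Delta_{t+1}^{-1/2}\ge\min\big(\Delta_t^{-1/2}+a/4,\ t/\sqrt2\big).$$
Thus $\Delta_t=O(t^{-2})$. Lemma 2 now gives $\sum_{s=t}^{2t-1}|S^{(s+1)}-S^{(s)}|^2=O(t^{-2})$. By the Cauchy–Schwarz inequality, the path between times $t$ and $2t$ has length $O(t^{-1/2})$. Summing over dyadic intervals proves the second assertion. □

## 9 Lower bounds

Two examples limit how far these bounds can be improved.

**Theorem 4.**

1. *Let $K=3$, $N=2$, $D=\frac16\operatorname{diag}(1,1,2)$ and $W=\frac16I$. There are $S^{(0)}$ and $c_0\in(0,1)$ such that, for every $n\ge1$, we have $\Delta(S^{(n)})\ge c_0n^{-2}$ whenever the perturbation angles at each sweep $t\le n$ are at most $c_0t^{-3/2}$.*
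2. *For every $\varepsilon\in(0,1/32]$ there are a channel with $\kappa\le4$ and an $S^{(0)}$ such that $\Delta(S^{(n)})>\varepsilon$ whenever $1\le n\le1/(32\varepsilon)$ and $\theta_1,\dots,\theta_n\le\sqrt{\varepsilon/n}$.*

*Proof.* For the first assertion, write $s_i=(\cos a_i,\sin a_i)$ for $i=1,2$ and $s_3=(-\sin a_3,\cos a_3)$. Put $x_i=a_i-a_3$ modulo $\pi$. Then
$$\Delta=\tfrac1{72}\big|e^{2ix_1}+e^{2ix_2}-2\big|^2\ge\tfrac1{18}(\sin^2x_1+\sin^2x_2)^2.\tag{19}$$
A sweep commutes with rotations, reflections and sign changes of signatures. It therefore induces a smooth odd map of $x=(x_1,x_2)$.

Let $y=x_1+x_2$. To first order at $x=0$, the three updates add $-y/3$, $-y/3$ and $y/3$ to $a_1$, $a_2$ and $a_3$, each using the current value of $y$. Put $z=x_1-x_2-3y/23$. Near $0$, a sweep then maps $(y,z)$ to $(4y/27,z)$, with an error in each coordinate of at most $L\max(|y|,|z|)^3$ for some constant $L$.

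Let $L'=L+1$ and $b_t=(4L'(t+t_0))^{-1/2}$ with $t_0$ large, and start at $y_0=0$, $z_0=b_0$. Choose $c_0$ so that the perturbation in sweep $t+1$ moves each of $y$ and $z$ by at most $b_t^3$. By Lemma 2 and (19), the trajectory stays in any prescribed neighborhood of $0$ if $t_0$ is large and $c_0$ is small enough. If $z_t\ge\max(|y_t|,b_t)$, then
$$z_{t+1}\ge z_t-L'z_t^3\ge\max\big(4z_t/27+L'z_t^3,\ b_t-L'b_t^3\big)\ge\max(|y_{t+1}|,b_{t+1}).$$
By induction $z_n\ge b_n$. The assertion follows from (19), after reducing $c_0$ if necessary.

For the second assertion take $K=1$ and $N=2$. Before normalization, let $p_1=1$ and $W=\operatorname{diag}(1,1+16\varepsilon)$. For $s_1=(\cos a,\sin a)$, the normalized excess is $32\varepsilon\sin^2a/(3+16\varepsilon)^2$. A sweep divides $\tan a$ by $1+16\varepsilon$, and so moves $a$ by at most $8\varepsilon$. Starting from $a=\pi/2$, the total displacement is at most $8\varepsilon n+\sqrt{\varepsilon n}<\pi/4$. Hence $\sin^2a>1/2$ and $\Delta>\varepsilon$. □

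Take $\varepsilon=c_0^2n^{-2}$ in the first example. Every schedule with $\theta_t\le\sqrt{\varepsilon/n}$ then leaves the excess above $\varepsilon$ at time $n$. So the exponent $1/2$ in Theorem 2 is optimal, even for white noise.

For $\theta_t=t^{-2}$, the condition on the angles restricts only finitely many sweeps, so it holds for all $t$ with positive probability. The exponent $2$ is therefore optimal in both parts of Theorem 3.

The second example shows that a version of Theorem 2 independent of $\omega$ must allow at least of order $1/\varepsilon$ sweeps.

## 10 Conclusions

We have given an explicit perturbation schedule under which the noisy MMSE iteration converges almost surely to an optimal configuration, for every channel and every start. The number of sweeps needed to make the expected excess TSC at most $\varepsilon$ is polynomial in $1/\varepsilon$ and in the dynamic range $\kappa$. For a fixed channel it is at most of order $\varepsilon^{-1/2}$ up to logarithms, and this exponent is attained in an example.

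We have not tried to optimize the power of $\kappa$. The best exponent of $1/\varepsilon$ that holds uniformly over noise spectra lies between $1$ and $5/2$. Our time bounds use repeated perturbations and do not apply to the unperturbed iteration.
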